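# Sharp Regret–Violation Trade-offs for Constrained Multi-objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained multi-objective Bayesian optimization is used to plan costly experiments whose outcomes must meet black-box requirements. Li et al. (2024) state bounds of order $\sqrt{\gamma_TT\ln T}$ on both the cumulative hypervolume regret and the cumulative constraint violation. We determine the optimal regret exponent for every violation budget, under Matérn priors with $\nu>2$ and under squared exponential priors, for any input dimension and any numbers of objectives and constraints. For Matérn priors with two or three objectives, regret improves by a polynomial factor even when violation is kept polylogarithmic. For a squared exponential prior with two objectives, one constraint and at least two inputs, the optimal regret exponent is $1/4$. With four or more objectives the earlier bound cannot hold in general, and we prove a replacement for general kernels on finite search spaces.

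## 1 INTRODUCTION

Designing a molecule or tuning a learning system usually means improving several quantities at once while meeting requirements that can only be checked by experiment. Two costs matter in such a campaign. Hypervolume regret measures how much of the feasible Pareto front has been missed. Constraint violation measures how far the experiments have strayed from the requirements.

Li et al. (2024) analyze this problem under Gaussian process (GP) priors. Their main theorem states that their algorithm, COMBOO, has cumulative hypervolume regret $O(m^2\sqrt{\gamma_TT\ln T})$, where $m$ is the number of objectives and $\gamma_T$ is the maximum information gain. Their violation bound has the same order in $T$. This leaves open what the best rates are and whether one cost can be exchanged for the other.

We make three **contributions**.

1. For smooth priors on $[0,1]^d$, we give an algorithm with violation $\tilde O(T^v)$ and regret exponent $1-\rho(v)$, for an explicit function $\rho$ (Theorem 2).
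2. We prove that this exponent is optimal for every $v$, under the same prior (Theorem 3).
3. We show that the earlier regret bound fails in general. For finite search spaces we prove a corrected bound that credits only exactly feasible queries (Theorem 1).

## 2 RELATED WORK

**Constrained Bayesian optimization.** Xu et al. (2023) optimize one objective over an optimistic estimate of the feasible region, an idea that COMBOO and our algorithms both use. Zhou and Ji (2022) obtain bounded violation in a model where slack in one round offsets violation in another. We allow no such cancellation.

**Smoothness and active learning.** Scarlett (2018) and Iwazaki (2025) use the geometry of sample paths to improve on information-gain bounds for one unconstrained objective. Our learning stage combines elimination by local polynomial estimates (Wang et al., 2018) with subdivision around Pareto-critical points under inexact gradients (Peitz and Dellnitz, 2016). Its accuracy has the form of the boundary-learning rate of Castro and Nowak (2008). Our lower bound uses localized perturbations, as do Scarlett et al. (2017).

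**Multi-objective optimization.** Golovin and Zhang (2020) introduced the scalarization analysis that COMBOO adapts. Zhang (2024) showed that any $T$ points can leave a hypervolume gap $\Omega(T^{-1/(m-1)})$, and obtained a gap $\tilde O(dT^{-1/2}+T^{-1/(m+1)})$ for linear bandits. The term $1/D$ in our rate is his obstruction. Wang et al. (2026) bound noise-free regret against the best set of a fixed size. Our finite-space algorithm combines uncertainty sampling (Zuluaga et al., 2016) with the threshold grid of Papadimitriou and Yannakakis (2000).

**Constrained multi-objective optimization.** The closest work is Li et al. (2024). We do not rely on their regret theorem, because their Eqs. (19)–(21) have two gaps. They treat the current query as feasible. They also identify the weight that selected this query with the independent weight over which hypervolume is integrated. We know of no earlier matching bounds for the joint behavior of hypervolume regret and violation.

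## 3 PRELIMINARIES

### 3.1 Problem Statement

Write $[n]=\{1,\dots,n\}$ and $[y]^+=\max(y,0)$, and let $x^{(i)}$ be the $i$-th coordinate of $x$. We maximize $F=(f_1,\dots,f_m)$ on $\mathcal X$ subject to $G=(g_1,\dots,g_c)\ge0$, where $m\ge2$ and $c\ge1$. Put $g=\min_jg_j$ and $\mathfrak F=\{x\in\mathcal X:g(x)\ge0\}$. For a fixed reference point $z$, define

$$\mathcal{HV}(S)=\operatorname{vol}\{y\ge z:\ y\le F(x)\text{ for some }x\in S\cap\mathfrak F\}.$$

This is the quantity in Eq. (6) of Li et al. (2024). For queries $x_1,x_2,\dots$, the simple regret, cumulative regret and cumulative violation are

$$r_t=\mathcal{HV}(\mathcal X)-\mathcal{HV}(\{x_1,\dots,x_t\}),\qquad \mathcal R_T=\sum_{t\le T}r_t,\qquad \mathcal V_T=\sum_{t\le T}\sum_{j\le c}[-g_j(x_t)]^+.$$

Since $r_t$ is nonincreasing, $\mathcal R_T\ge Tr_T$.

### 3.2 Bayesian Optimization

The $m+c$ functions are independent centered GPs with known kernels and unit variance. A query returns all their values with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We consider two settings.

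- **Finite:** $\mathcal X$ is finite and the kernels are otherwise arbitrary.
- **Continuous:** $\mathcal X=[0,1]^d$ and the common kernel is squared exponential (SE) or Matérn with $\nu>2$. Sample paths are then almost surely $C^2$. This is the Matérn range allowed by the differentiability assumption in Appendix C of Li et al. (2024).

For each unknown function $\varphi$, let $\mu_{\varphi,t}$ and $\sigma_{\varphi,t}$ be the posterior mean and standard deviation after $t$ queries. Let $\gamma_T$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}\mathbf K)$ over all $T$-point Gram matrices $\mathbf K$ of the kernels. In the finite setting, put

$$\beta_t=2\ln\frac{(m+c)|\mathcal X|\pi^2t^2}{6\delta},\qquad u_{\varphi,t},\,l_{\varphi,t}=\mu_{\varphi,t-1}\pm\beta_t^{1/2}\sigma_{\varphi,t-1}.$$

**Lemma 1** (Srinivas et al., 2010, Lemmas 5.1, 5.3 and 5.4). *With probability at least $1-\delta$, $l_{\varphi,t}\le\varphi\le u_{\varphi,t}$ for all $\varphi$ and $t$. Moreover, $\sum_{t\le T}\sigma^2_{\varphi,t-1}(x_t)\le2\gamma_T/\ln(1+\sigma^{-2})$.*

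## 4 METHOD

Both algorithms alternate between learning the functions and covering the front.

**Finite search spaces.** Let $\mathfrak F_t=\{x:u_{g_j,t'}(x)\ge0\text{ for all }j\text{ and }t'\le t\}$.

> **Algorithm 1.** For epochs $n=1,2,4,\dots$:
> 1. For $n$ rounds, query a maximizer of $\max_\varphi\sigma_{\varphi,t-1}$ over $\mathfrak F_t$. If $\mathfrak F_t=\emptyset$, declare infeasibility and stop.
> 2. Let $t$ be the last of these rounds. Put $P=\{x\in\mathfrak F_t:\min_jl_{g_j,t}(x)\ge0\}$, $N=\lfloor n^{1/(m-1)}\rfloor$ and $M=\|z\|_\infty+\sqrt{\beta_1}$.
> 3. For each $w\in\frac MN\{0,\dots,N-1\}^{m-1}$, query a maximizer of $u_{f_m,t}$ over $\{x\in P:u_{f_i,t}(x)\ge z_i+w_i\text{ for }i<m\}$, if this set is nonempty.

**The exponent.** In the continuous setting, define

$$D=\min(m-1,d),\quad p=\min(m,d)-1,\quad a=\min(c,d-p),\quad q=d-p-a,$$

$$\kappa=\frac{\nu}{2\nu+p},\qquad\kappa'=\frac{\nu-1}{2\nu+p},$$

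with $\kappa=\kappa'=1/2$ for SE. For $v\in[0,1-\kappa]$, let

$$\rho_1(v)=\min\left\{\frac{v+\kappa+a\kappa}{p+a},\ \frac{v+\kappa+a\kappa+q\kappa'}{p+a+q/2}\right\},\qquad \rho(v)=\min\left\{\frac1D,\ \max\{\kappa,\rho_1(v)\}\right\}.\tag{1}$$

The intuition is as follows. There are $p$ directions along the Pareto set, $a$ directions across active constraints, and $q$ directions in which the loss is quadratic. Near the Pareto set, values can be learned to accuracy $s=T^{-\kappa}$ and gradients to accuracy $s'=T^{-\kappa'}$. Reaching a gap $\epsilon<s$ then takes about

$$\epsilon^{-p}(s/\epsilon)^a\max\{1,s'/\sqrt\epsilon\}^q$$

guesses. Each costs violation about $s$, so a budget $T^v$ pays for $T^{v+\kappa}$ of them.

**Local estimates.** Let $K=\lfloor\nu\rfloor$, $A=K(d+1)+3$ and $\rho=\rho(v)$. In epoch $L=1,2,\dots$, put $n=2^L$. Let $h_*$ be the largest power of $1/2$ with $h_*^\nu\le n^{-\min(\kappa,\rho)}$, and set

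$$s_h=L^Ah^\nu,\qquad s=s_{h_*},\qquad\epsilon=s\,n^{-[\rho-\kappa]^+},\qquad\eta=\max\{s/h_*,\sqrt\epsilon\}.$$

For a closed dyadic cube $Q$ of side $h$, let $Q^+=\{x\in\mathcal X:\operatorname{dist}(x,Q)\le Lh\}$. To *fit* $Q$, choose an axis-parallel cube $Q^\circ\subseteq Q^+$ of side $h$. Query each node of its equispaced $(K+1)^d$-point grid $\lceil h^{-2\nu}\rceil$ times. Interpolate the averages by polynomials $\hat\varphi$ of degree at most $K$ in each variable, and put $\hat g=\min_j\hat g_j$.

For $h<1$, we choose $Q^\circ$ to maximize $\min_{Q^\circ}\hat g$ under the parent cube's estimates. The boundary is thus learned by extrapolation from the feasible side.

**Optimistic stationarity.** For vectors $y_1,\dots,y_r$, let $\Lambda(y_1,\dots,y_r)=\min_{\|\lambda\|=1}\|\sum_i\lambda_iy_i\|$. This function is 1-Lipschitz in the Frobenius norm. For $J\subseteq[c]$ and $B\subseteq[d]$, let $\Lambda_{J,B}(x)$ be $\Lambda$ applied to the gradients of $f_1,\dots,f_m$ and $(g_j)_{j\in J}$ at $x$, with the coordinates in $B$ deleted. Define $\hat\Lambda_{J,B}$ likewise from the estimates.

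If $m\le d$, we *keep* $Q$ when some $x\in Q$, $J$ and $B$ satisfy

$$x^{(i)}\in\{0,1\}\ (i\in B),\quad\hat g(x)\ge-s_h,\quad|\hat g_j(x)|\le s_h\ (j\in J),\quad\hat\Lambda_{J,B}(x)\le(m+c)s_h/h.\tag{2}$$

If $m>d$, we mark $Q$ *safe* when $\hat g>s_h$ throughout $Q$, discard it when $\hat g<-s_h$ throughout $Q$, and keep it otherwise.

**Covering.** A *pattern* $\tau=(J,J',B,B')$ consists of disjoint $J,J'\subseteq[c]$ and disjoint $B,B'\subseteq[d]$. It lists the active and nearly active constraints and faces. Put $w_\tau=\min\{d,p+|J|+|J'|+|B|+|B'|\}$ and $\mathrm d_i(x)=\min(x^{(i)},1-x^{(i)})$.

A point $x$ is *admissible* if it lies in $Q^+$ for a kept cube $Q$ of side $h_*$ whose estimates give $\hat g(x)\ge2\epsilon-s$. It *matches* $\tau$ if, for some such cube, also

$$\begin{gathered}|\hat g_j(x)|\le2Ls\ \ (j\in J),\qquad|\hat g_j(x)|\le2L\eta\ \ (j\in J'),\qquad\hat\Lambda_{J,B}(x)\le2L\eta,\\ \mathrm d_i(x)\le2L\epsilon\ \ (i\in B),\qquad\mathrm d_i(x)\le2L\sqrt\epsilon\ \ (i\in B').\end{gathered}\tag{3}$$

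> **Algorithm 2.** For epochs $L=1,2,\dots$, starting afresh each time:
> 1. Fit and test $\mathcal X$. For $h=1/2,\dots,h_*$, fit and test every cube of side $h$ whose parent was kept.
> 2. If $m\le d$: for each pattern $\tau$, draw $\lceil L^{d+2}\epsilon^{-(d+w_\tau)/2}\rceil$ independent uniform candidates in $\mathcal X$, and query those that match $\tau$. If $m>d$: take the regular grid of mesh $1/\lceil L/\epsilon\rceil$, and query its points that are admissible or lie in safe cubes.
> 3. Until the epoch has at least $n$ queries, repeat a point of a safe cube or, if there is none, the last node queried in step 1.

## 5 THEORETICAL RESULTS

Proofs are in Appendices B and C. The notation $\tilde O$ hides a fixed power of $\ln T$. In almost sure statements its leading constant is random and finite. Such a statement gives a bound for all $T\ge2$ outside an event of probability $\delta$, with a constant depending on $\delta$ that we do not quantify.

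### 5.1 Results for Finite Search Spaces

**Theorem 1** (Cumulative HV regret for general kernels). *For every $T$, with probability at least $1-2\delta$, Algorithm 1 satisfies*

$$\mathcal R_T\le C_\sigma M^m\Big[\big(m+c\delta^{-1}\sqrt{\beta_1}\big)\sqrt{(m+c)\beta_T\gamma_TT}+m\sum_{t\le T}t^{-1/(m-1)}\Big]$$

*and $\mathcal V_T\le C_\sigma c\sqrt{\beta_T\gamma_TT}$, where $C_\sigma$ depends only on $\sigma$.*

*Remark.* No feasibility margin is assumed. For $m\ge4$ the last sum cannot be removed. Appendix C.2 gives finite spaces with polylogarithmic $\beta_T$ and $\gamma_T$ on which every algorithm has $\mathcal R_T=\Omega(T^{1-1/(m-1)})$ with a fixed positive probability. Hence Theorem 1 of Li et al. (2024) fails for $m\ge4$, even if its constant may depend polylogarithmically on $|\mathcal X|$.

### 5.2 Results for Continuous Search Spaces

**Theorem 2** (Regret and violation bounds). *Fix $v\in[0,1-\kappa]$. For a Matérn prior with $\nu>2$, almost surely on $\{\mathfrak F\ne\emptyset\}$, Algorithm 2 satisfies*

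$$r_T=\tilde O(T^{-\rho(v)}),\qquad\mathcal R_T=\tilde O(T^{1-\rho(v)}),\qquad\mathcal V_T=\tilde O(T^v).$$

*For an SE prior and any $\iota>0$, the same bounds hold with $\rho(v)-\iota$ in place of $\rho(v)$, when the algorithm is run with the Matérn parameters for a sufficiently large $\nu$.*

**Theorem 3** (Matching lower bound). *Fix either prior and $v\in[0,1-\kappa]$. There is an event $\mathcal E\subseteq\{\mathfrak F\ne\emptyset\}$ of positive probability, determined by $(F,G)$, with the following property. For every $C_1\ge0$ there is $C_2$ such that, for all large $T$ and every algorithm, even one that knows $T$,*

$$\mathbb P\big(\mathcal E,\ \ r_T\le T^{-\rho(v)}\ln^{-C_2}T,\ \ \mathcal V_T\le T^v\ln^{C_1}T\big)\le\ln^{-2}T.$$

*For $v=1-\kappa$, the condition on $\mathcal V_T$ can be deleted.*

*Remark.* Apply Borel–Cantelli along $T=2^i$ and use monotonicity of $r_T$. Any algorithm with violation $\tilde O(T^v)$ then has $\mathcal R_T\ge T^{1-\rho(v)}/\operatorname{polylog}T$ eventually, almost surely on $\mathcal E$. Violation beyond $T^{1-\kappa}$ buys no better exponent.

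**Comparison with the earlier bounds.** With $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021), the Matérn bounds stated by Li et al. (2024) have exponent $1-\nu/(2\nu+d)$. Since $p<d$, we have $\kappa>\nu/(2\nu+d)$.

- If $1/D>\nu/(2\nu+d)$, which always holds for $m\le3$, Theorem 2 improves both regret and violation polynomially for every $v$.
- If $1/D<\nu/(2\nu+d)$, Theorem 3 rules out their regret bound.

The table lists exponents of $T$ in $\mathcal R_T$.

| Prior | $(d,m,c)$ | Stated by Li et al. | Optimal, polylog violation | Optimal, any violation |
|---|---|---|---|---|
| SE | $(2,2,1)$ | $1/2$ | $1/2$ | $1/4$ |
| Matérn 5/2 | $(2,2,1)$ | $9/14$ | $7/12$ | $7/24$ |
| Matérn 5/2 | $(4,2,1)$ | $13/18$ | $7/12$ | $13/36$ |
| Matérn 5/2 | $(7,3,3)$ | $19/24$ | $9/14$ | $41/70$ |
| SE | $(3,4,1)$ | $1/2$ (unattainable) | $2/3$ | $2/3$ |

## 6 CONCLUSION

Equation (1) gives the optimal trade-off between hypervolume regret and violation for smooth GP priors. It is tight up to logarithms for Matérn priors and up to an arbitrarily small power for SE priors. As in earlier work, regret credits the true values at queried points and does not require identifying the best ones. The algorithms are designed for query complexity, and we report no experiments. Matérn priors with $\nu\le2$, and constraints correlated with the objectives, remain open.

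## A SUPPLEMENTAL LEMMAS

**Lemma 2** (Shift). *Suppose $F\le z+M\mathbf 1$ and $S,S'\subseteq\mathfrak F$. If every $x\in S$ with $F(x)\ge z$ has some $x'\in S'$ with $F(x')\ge F(x)-\epsilon\mathbf 1$, then $\mathcal{HV}(S)-\mathcal{HV}(S')\le mM^{m-1}\epsilon$.*

*Proof.* Remove the $m$ slabs $\{y_i<z_i+\epsilon\}$ from the region dominated by $S$. The remainder, translated by $-\epsilon\mathbf 1$, lies in the region dominated by $S'$. □

**Lemma 3** (Small balls). *For $r$ independent $\mathcal N(0,\lambda I_e)$ vectors with fixed $\lambda>0$, $\mathbb P(\Lambda\le t)\le Ct^{[e-r+1]^+}$ for all $t>0$.*

*Proof.* A unit coefficient vector has an entry of size at least $r^{-1/2}$. So if $\Lambda\le t$, some vector is within $\sqrt r\,t$ of the span of the others. That span has codimension at least $[e-r+1]^+$. Condition on the others and take a union bound. □

In the continuous setting, the values and gradients of all the functions at a fixed point are mutually independent. Values are standard normal and gradients are $\mathcal N(0,\lambda I_d)$. Each additional condition $|g_j(x)|\le t$ therefore contributes a factor at most $t$ to the bound of Lemma 3.

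## B PROOFS FOR FINITE DISCRETE SEARCH SPACE

We first state the anti-concentration inequality that replaces a margin assumption.

**Lemma 4** (Chernozhukov et al., 2014, Theorem 2.1). *If $Z$ is the maximum of finitely many jointly Gaussian, centered, unit-variance variables, then $\mathbb P(|Z-y|\le s)\le4s(1+\mathbb EZ)$ for all $y$ and $s\ge0$.*

*Proof of Theorem 1.* Let $\mathfrak F^s=\{g\ge s\}$. Let $\Delta(s)$ be the volume of those $y\in z+[0,M]^m$ that are dominated by $F(\mathfrak F)$ but not by $F(\mathfrak F^s)$.

Fix $y$ and raise the constraint thresholds from $0$ to $s$ one at a time. If $y$ is lost at step $j$, then $\max_{S_j}g_j\in[0,s)$, where

$$S_j=\{x:F(x)\ge y,\ g_i(x)\ge s\ (i<j),\ g_i(x)\ge0\ (i>j)\}.$$

This set is independent of $g_j$. By Lemma 4 and $\mathbb EZ\le\sqrt{2\ln|\mathcal X|}$, the event has probability at most $8s\sqrt{\beta_1}$. Fubini's theorem gives

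$$\mathbb E\Delta(s)\le8cM^m\sqrt{\beta_1}\,s.\tag{4}$$

Now work on the event of Lemma 1. There $F\le z+M\mathbf 1$ and $\mathfrak F\subseteq\mathfrak F_t$, so the algorithm stops only if the regret is identically zero.

Consider an epoch $n$ completed by time $T$. The sets $\mathfrak F_t$ and the posterior variances are nonincreasing. By Lemma 1, every confidence interval on $\mathfrak F_t$ used in steps 2 and 3 has width at most

$$s_n=\sqrt{\frac{8(m+c)\beta_T\gamma_T}{n\ln(1+\sigma^{-2})}}.$$

Thus $\mathfrak F^{s_n}\subseteq P\subseteq\mathfrak F$. Given $x\in\mathfrak F^{s_n}$ with $F(x)\ge z$, round $(f_i(x)-z_i)_{i<m}$ down to a grid point $w$. The query for $w$ has objective vector at least $F(x)-(s_n+M/N)\mathbf 1$. By Lemma 2, the regret after this epoch is at most

$$\Delta(s_n)+mM^{m-1}\big(s_n+2Mn^{-1/(m-1)}\big).$$

The next epoch has at most $4n$ rounds, and the first epoch contributes at most $2M^m$. Sum over dyadic $n\le T$, and bound $\sum_nn\Delta(s_n)$ by (4) and Markov's inequality with failure probability $\delta$. Since $M\ge1$, this gives the regret bound.

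Queries in step 3 are feasible. A query in step 1 has $[-g_j(x_t)]^+\le2\beta_t^{1/2}\sigma_{g_j,t-1}(x_t)$. Cauchy–Schwarz and Lemma 1 give the violation bound. □

## C PROOFS FOR CONTINUOUS AND COMPACT SEARCH SPACE

### C.1 Proof of Theorem 2

Here $C$ may depend on the sample paths but not on $L$, and $\lesssim$ hides a fixed power of $L$. "Eventually" means almost surely for all large $L$. By Markov's inequality and Borel–Cantelli, nonnegative variables with $\mathbb EZ_L\lesssim b_L$ eventually satisfy $Z_L\lesssim b_L$. Since $\nu>2$, for large $L$,

$$\epsilon\le\eta^2\le s\le h_*^2\le1.\tag{5}$$

Beyond the facts in Appendix A and $C^2$ paths, we use only that the spectral density is $O((1+\|\omega\|^2)^{-\nu-d/2})$. The SE kernel satisfies this for every $\nu$. Its case therefore follows from continuity of (1) as $\nu\to\infty$.

We begin with five lemmas.

**Lemma 5** (Accuracy). *Eventually, every fitted cube of side $h$ satisfies $|\hat\varphi-\varphi|\le s_h$ and $\|\nabla\hat\varphi-\nabla\varphi\|\le s_h/h$ on $Q^+$, for all $\varphi$.*

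*Proof.* Split the spectral representation at frequency $1/h$ as $\varphi=\varphi^{\rm lo}+\varphi^{\rm hi}$. Integrating the spectral bound shows that derivatives of order $i$ have variance $O(h^{2(\nu-i)})$. This holds for $\varphi^{\rm hi}$ when $i\le2$, and for $\varphi^{\rm lo}$ when $i>\nu$.

Take a derivative of $\varphi^{\rm hi}$ of order $i\le1$, or of $\varphi^{\rm lo}$ of order $i=K+1$, and divide it by $h^{\nu-i}$. The resulting process has bounded variance, and its increments have standard deviation $O(\|x-x'\|/h)$. Dudley's bound gives an expected supremum $O(\sqrt L)$. By Gaussian concentration, its sup norm exceeds $L$ with probability $e^{-\Omega(L^2)}$.

Each noise average exceeds $Lh^\nu$ in absolute value with probability $e^{-\Omega(L^2)}$. An epoch involves $e^{O(L)}$ events of these two kinds, so eventually none occurs.

Let $P$ be the degree-$K$ Taylor polynomial of $\varphi^{\rm lo}$ at the center of $Q$. On $Q^+$,

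$$|\varphi-P|+h\|\nabla(\varphi-P)\|\le CL^{K+2}h^\nu.$$

Interpolation reproduces $P$. On $Q^+$, the Lagrange basis polynomials are $O(L^{Kd})$ and their gradients are $O(L^{Kd}/h)$. The value error is therefore at most $CL^{A-1}h^\nu$, and the gradient error is at most $CL^{A-1}h^{\nu-1}$. □

**Lemma 6** (Inward step). *Almost surely, for all small $r>0$ and all $x\in\mathcal X$ with $g(x)\ge-r$, there is $x'\in[r,1-r]^d$ with $g(x')\ge r$ and $\|x'-x\|\le Cr$.*

*Proof.* We first use the counting argument behind Bulinskaya's lemma. Fix $J\ne\emptyset$, $B$ and a deterministic bound on the $C^2$ norms. Suppose some $x$ has $x^{(i)}\in\{0,1\}$ for $i\in B$ and $g_j(x)=0$ for $j\in J$. Suppose also that the gradients of these $g_j$, with the coordinates in $B$ deleted, are dependent.

Then, for every dyadic $h$, one of the $O(h^{-(d-|B|)})$ cubes touching the corresponding faces has these values, and $\Lambda$ of these gradients, of size $O(h)$ at its center. By Lemma 3, this has probability

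$$O\big(h^{-(d-|B|)+|J|+[d-|B|-|J|+1]^+}\big)=O(h).$$

Let $h\to0$ and take a countable union over norm bounds. Almost surely, at every feasible point, the active constraints have independent gradients. Here we include the constraints $x^{(i)}\ge0$ and $1-x^{(i)}\ge0$.

At a feasible point, choose $u$ along which each active constraint has derivative $1$. Nearby, these derivatives are at least $1/2$ and the other constraints are bounded away from zero. So $x'=x+4ru$ works for nearby $x$ and small $r$. Finitely many such neighborhoods cover $\mathfrak F$, and by compactness they cover $\{g\ge-r\}$ for small $r$. □

**Lemma 7** (Learning). *Eventually, step 1 uses $\lesssim n$ queries and incurs violation $\lesssim1$, and its queries at levels $h\le L^{-A}$ are feasible. If $m\le d$, every Pareto-optimal point lies in a kept cube of side $h_*$.*

*Proof.* Let $m\le d$ and let $x^*$ be Pareto-optimal. Put $J=\{j:g_j(x^*)=0\}$ and $B=\{i:\mathrm d_i(x^*)=0\}$. The Fritz John condition $\Lambda_{J,B}(x^*)=0$ holds. Otherwise, some direction supported outside $B$ would increase every objective and every active $g_j$. By Lemma 5, $x^*$ satisfies (2) at every level.

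Conversely, suppose $Q$ is kept with witness $(J,B)$. At its center, $\Lambda_{J,B}$ and all $|g_j|$ with $j\in J$ are eventually at most $L^{A+1}h$. By Lemma 3, the expected number of cubes that have this property and touch the corresponding faces is

$$\lesssim h^{-(d-|B|)+|J|+[d-p-|B|-|J|]^+}\le h^{-p}.$$

If $m>d$, a kept cube contains a point with $|\hat g|\le s_h$. So some $|g_j|$ is at most $L^{A+1}h$ at its center. The expected number of such cubes is $\lesssim h^{1-d}=h^{-p}$.

In both cases, the number of queries is eventually $\lesssim\sum_hh^{-p-2\nu}\lesssim h_*^{-p-2\nu}\lesssim n$.

Levels $h>L^{-A}$ use $\lesssim1$ queries, each with violation at most $C$. For $h\le L^{-A}$ and large $L$, we have $2s_{2h}\le h$. The kept parent of $Q$ then contains a point with $g\ge-h$. Apply Lemma 6 with $r$ a sufficiently large constant multiple of $h$. This yields a cube of side $h$ inside $Q^+$ on which $g\ge h$. By the choice of $Q^\circ$, we have $g\ge h-2s_{2h}\ge0$ on $Q^\circ$. □

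**Lemma 8** (Coverage). *Eventually, the regret after step 2 is at most $C\epsilon$.*

*Proof.* Let $x^*$ be Pareto-optimal, and let $x'$ be given by Lemma 6 with $r=3\epsilon$.

If $m>d$, the grid point nearest to $x'$ has $g\ge2\epsilon$. It lies in no discarded cube, so it is admissible or lies in a safe cube. It is therefore queried. It is within $C\epsilon$ of $x^*$, so Lemma 2 applies.

Now let $m\le d$, and take $J,B$ as in Lemma 7. Put

$$J'=\{j\notin J:g_j(x^*)\le L\sqrt\epsilon\},\qquad B'=\{i\notin B:\mathrm d_i(x^*)\le L\sqrt\epsilon\},$$

and let $\tau$ be the resulting pattern. Let $W$ be the span of all $\nabla f_i(x^*)$, the $\nabla g_j(x^*)$ with $j\in J\cup J'$, and the coordinate vectors indexed by $B\cup B'$. The Fritz John condition gives a linear dependence among these vectors, so $\dim W\le w_\tau$. The set

$$S(x^*)=\{x'+u+u':\ u\in W,\ \|u\|\le\epsilon/L,\ u'\perp W,\ \|u'\|\le\sqrt\epsilon/L\}$$

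therefore has volume at least $C^{-1}L^{-d}\epsilon^{(d+w_\tau)/2}$. For large $L$ it lies within distance $\sqrt\epsilon\le h_*$ of $x^*$.

Consider a function whose gradient at $x^*$ was included in $W$. Between $x'$ and any point of $S(x^*)$, it changes by at most

$$C\epsilon/L+C(\epsilon+\sqrt\epsilon/L)\sqrt\epsilon/L\le\epsilon.$$

The other constraints and faces have slack greater than $L\sqrt\epsilon$ at $x^*$. Hence every $x\in S(x^*)$ lies in $\mathcal X$ and satisfies $g(x)\ge2\epsilon$ and $F(x)\ge F(x^*)-C\epsilon\mathbf 1$.

At such an $x$, the slacks indexed by $J$ and $B$ are at most $C\epsilon$. Those indexed by $J'$ and $B'$ are at most $(L+C)\sqrt\epsilon$. Also $\Lambda_{J,B}(x)\le C\sqrt\epsilon$. By Lemmas 5 and 7, $x$ matches $\tau$.

Condition on $(F,G)$ and fix an $\epsilon$-net of the Pareto set with $O(\epsilon^{-d})$ points. The candidates are independent of $(F,G)$. The probability that, for some net point, the candidates of its pattern all miss $S(x^*)$ is at most $C\epsilon^{-d}e^{-L^2/C}$. This is summable in $L$, and Lemma 2 finishes the proof. □

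**Lemma 9** (Cost of covering). *Eventually, step 2 uses $\lesssim n$ queries and incurs violation $\lesssim n^v$.*

*Proof.* By Lemma 5, every query in step 2 has $g\ge2\epsilon-2s$. If $\rho\le\kappa$, then $\epsilon=s$ and there is no violation. If $\rho>\kappa$, then $\rho\le\rho_1(v)$, $s\lesssim n^{-\kappa}$ and $s/h_*\lesssim n^{-\kappa'}$.

Suppose $m>d$, so that $\rho_1(v)=(v+2\kappa)/d$. The grid has $\lesssim n^{d\rho}\le n$ points. The expected number of grid points with some $|g_j|\le2s$ is $\lesssim s\epsilon^{-d}$. For $\rho>\kappa$, the violation is therefore eventually $\lesssim s^2\epsilon^{-d}\lesssim n^{d\rho-2\kappa}\le n^v$.

Suppose $m\le d$. Fix a pattern, write $(\alpha,\alpha',b,b')=(|J|,|J'|,|B|,|B'|)$, and put

$$e=[d-p-\alpha-b]^+,\quad e_1=[p+\alpha+b-d]^+,\quad e_2=[p+\alpha+\alpha'+b+b'-d]^+.$$

Let $\xi=s/\epsilon$ and $\chi=\eta/\sqrt\epsilon$. By (5), $1\le\chi^2\le\xi\le1/\epsilon$.

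A matching candidate satisfies (3) for the true functions, with $3L$ in place of $2L$. By Lemma 3, the expected number of candidates with the latter property is

$$\lesssim\epsilon^{-(d+w_\tau)/2}\,\epsilon^{b+b'/2}\,s^\alpha\eta^{\alpha'+e}=\epsilon^{-p}H,\qquad H=\xi^\alpha\chi^{\alpha'+e}\epsilon^{(e_1+e_2)/2}.$$

We claim that $H\le\xi^a\chi^q$.

- If $\alpha\ge d-p$, then $a=d-p$ and $q=e=0$. So $H\le\xi^\alpha\chi^{\alpha'}\epsilon^{\alpha-a+\alpha'/2}\le\xi^a$.
- Otherwise, let $\alpha''=\min(\alpha',d-p-\alpha)$. Then $e_2\ge\alpha'-\alpha''$ and $\alpha+\alpha''\le a$. So
$$H\le\xi^\alpha\chi^{\alpha''+d-p-\alpha}\le\xi^{\alpha+\alpha''}\chi^{d-p-\alpha-\alpha''}\le\xi^a\chi^q.$$

Thus step 2 eventually uses $\lesssim\epsilon^{-p}\xi^a\chi^q$ queries. If $\rho\le\kappa$, then $\xi=\chi=1$ and this is $\lesssim n^{p\rho}\le n$. If $\rho>\kappa$, then (1) gives

$$\epsilon^{-p}\xi^a\chi^q\lesssim n^{p\rho+a(\rho-\kappa)+q[\rho/2-\kappa']^+}\le n^{v+\kappa}\le n,$$

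and each query has violation $\lesssim n^{-\kappa}$. □

*Proof of Theorem 2.* Assume $\mathfrak F\ne\emptyset$. Eventually, either there is a safe cube or step 1 reaches level $h_*$. So step 3 queries only feasible points.

By Lemmas 7–9, epoch $L$ eventually has length at least $2^L$ and $\lesssim2^L$. It incurs violation $\lesssim2^{vL}$ and ends with regret $\lesssim2^{-\rho L}$. If time $T$ lies in epoch $L$, then $2^{L-1}\le T\lesssim2^L$. This gives the bounds on $r_T$ and $\mathcal V_T$. Since $\rho\le1$, summation gives the bound on $\mathcal R_T$. □

### C.2 Proof of Theorem 3

Constants are deterministic in this subsection. Translate $\mathcal X$ to $[-\frac12,\frac12]^d$.

**The event.** For now, allow any nonnegative integers $p\le m-1$, $a\le c$ and $q$ with $p+a+q=d$. Define model functions

$$f_i^0=z_i+1+x^{(i)}\ \ (i\le p),\qquad g_j^0=x^{(p+j)}\ \ (j\le a),$$

$$f_{p+1}^0=z_{p+1}+d+2-\sum_{i\le p+a}x^{(i)}-\sum_{i>p+a}(x^{(i)})^2.$$

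For the remaining indices, let $f_i^0=z_i+2$ and $g_j^0=1$. Let $\mathcal E$ be the event that every function is within a small constant $\delta_0$ of its model in $C^2(\mathcal X)$.

The support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space (RKHS; van der Vaart and van Zanten, 2008, Lemma 5.1). Both of our RKHSs contain every Schwartz function with compactly supported Fourier transform. Such functions are dense in $C^2(\mathcal X)$, so $\mathbb P(\mathcal E)>0$.

Write $f=f_{p+1}$ and $\Psi=(f_1,\dots,f_p,g_1,\dots,g_a)$. Let $\mathcal Y=\prod_{i\le p}[z_i+\frac78,z_i+\frac98]$, which has measure $4^{-p}$. For $p=0$ it is a single point of measure one. For a *target* $y\in\mathcal Y$, put

$$\mathfrak F_y=\{x\in\mathfrak F:f_i(x)\ge y_i\ (i\le p)\},\qquad\Phi(y)=\max_{\mathfrak F_y}f.$$

For $0<\epsilon\le\delta_0$, say that $x$ *serves* $y$ if $x\in\mathfrak F_y$ and $f(x)\ge\Phi(y)-\epsilon$. On $\mathcal E$, if no query serves $y$, then

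$$\{y\}\times(\Phi(y)-\epsilon,\Phi(y)]\times\prod_{i>p+1}[z_i,z_i+1]$$

lies in the missed part of the dominated region. Hence

$$r_T\ge\epsilon\cdot\operatorname{vol}\{y\in\mathcal Y:\text{no query serves }y\}.\tag{6}$$

**Lemma 10.** *On $\mathcal E$, if $x$ serves $y$, then $0\le f_i(x)-y_i\le2\epsilon$ for $i\le p$, and*

$$0\le g_j(x)\le2\epsilon\ \ (j\le a),\qquad\operatorname{dist}\big(\nabla f(x),\operatorname{span}_i\nabla\Psi_i(x)\big)\le C\sqrt\epsilon.\tag{7}$$

*Proof.* Let $\bar x$ have coordinates $y_i-z_i-1$ for $i\le p$, and zeros elsewhere. Adding $\delta_0$ to its first $p+a$ coordinates gives a point of $\mathfrak F_y$. So $\Phi(y)\ge f^0_{p+1}(\bar x)-(d+1)\delta_0$, and therefore

$$\sum_{i\le p+a}(x^{(i)}-\bar x^{(i)})+\sum_{i>p+a}(x^{(i)})^2\le(d+3)\delta_0.$$

Each term of the first sum is at least $-\delta_0$. Thus $\|x-\bar x\|\le C\sqrt{\delta_0}$, and $x$ is at distance at least $1/4$ from the boundary of $\mathcal X$.

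The map $\Gamma(x)=(\Psi(x),x^{(p+a+1)},\dots,x^{(d)})$ is within $C\delta_0$ of a translation in $C^2$. So $\tilde f=f\circ\Gamma^{-1}$ is defined on the closed ball of radius $1/8$ around $\Gamma(x)$. There it has a bounded Hessian, and $\partial_i\tilde f\le-1/2$ for $i\le p+a$.

Lower one of the first $p+a$ coordinates of $\Gamma(x)$ by the smaller of $1/8$ and its slack. The preimage stays in $\mathfrak F_y$, and $f$ gains at least half that amount. No gain can exceed $\epsilon$, so every slack is at most $2\epsilon$.

Moving the last $q$ coordinates also stays in $\mathfrak F_y$. A step of length $\sqrt\epsilon$ along the gradient of $\tilde f$ in these coordinates shows that this gradient has norm at most $C\sqrt\epsilon$. The chain rule gives (7). □

**The exponent $1/D$.** Take the triple $(D,0,d-D)$. By Lemma 10, each query serves targets of measure at most $(2\epsilon)^D$. With $\epsilon$ a small multiple of $T^{-1/D}$, (6) gives $r_T\ge T^{-1/D}/C$ on $\mathcal E$, for any $T$ queries. This proves Theorem 3 when $\rho(v)=1/D$.

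For the remark after Theorem 1, take $d=m-1$ and the SE kernel, and restrict $\mathcal X$ to a grid of mesh $1/T$. On $\mathcal E$ all points are feasible, so Lemma 2 shows that the optimal hypervolume changes by $O(1/T)$. Thus $\mathcal R_T=\Omega(T^{1-1/(m-1)})$ for $m\ge4$. Meanwhile $\beta_T=O(\ln T)$, and $\gamma_T=O(\ln^{d+1}T)$ by Srinivas et al. (2010, Theorem 5).

**The exponent $\max\{\kappa,\rho_1\}$.** Now take $(p,a,q)$ from Section 4 and assume $\rho=\max\{\kappa,\rho_1(v)\}$. Let $h=1/\lceil T^{1/(2\nu+p)}\rceil$ for Matérn, and $h=1$ for SE. In both cases $Th^p\asymp T^{2\kappa}$. Put

$$L=\ln T,\quad s=T^{-\kappa}/L,\quad\Delta=L^{-d-3},\quad\epsilon=T^{-\rho}L^{-C_3},\quad V=T^vL^{C_1},$$

where $C_3\ge d+5$ is chosen below. For large $T$, we have $\epsilon\le s\Delta/8$ and $s\le h^2$.

*Step 1: reduction to single cubes.* Partition $\mathcal X$ into $h^{-d}$ cubes $Q$ of side $h$, with centers $x_Q$. Let $3Q$ be the concentric cube of side $3h$. Put $n_0=\lceil LTh^p\rceil$ and $V_0=LVh^p$. Let $\tau_Q$ be the first time at which $3Q$ has received $n_0$ queries, capped at $T$.

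Among the queries made in $Q$ by time $\tau_Q$, let $U_Q$ count those satisfying (7), and let $V_Q$ be their total violation of $g_1$. Define

$$Z_Q=\mathbf 1\{V_Q\le V_0\}\min\{1,U_Q(\epsilon/h)^p\}.$$

Let $\mathcal A_Q(\lambda)$ be the event that $|g_1|,\dots,|g_a|$ and $\Lambda(\nabla f,\nabla\Psi_1,\dots,\nabla\Psi_{p+a})$ are all at most $\lambda h$ at $x_Q$. Lemma 3 gives

$$\mathbb P(\mathcal A_Q(\lambda))\le C(\lambda h)^{a+q}=C(\lambda h)^{d-p}.\tag{8}$$

On $\mathcal E$, a cube containing a point that satisfies (7) also satisfies $\mathcal A_Q(C_0)$, for a constant $C_0$. By Lemma 10, one query serves measure at most $(2\epsilon)^p$, and all queries in one cube serve measure at most $Ch^p$.

If $\mathcal V_T\le V$, at most $Ch^{-p}/L$ cubes have $\tau_Q<T$ or $V_Q>V_0$. Together they serve measure at most $C/L$. By (6), for large $T$,

$$\mathcal E\cap\{r_T<4^{-p}\epsilon/2,\ \mathcal V_T\le V\}\subseteq\{\Sigma\ge1/C\},\qquad\Sigma=h^p\sum_QZ_Q\mathbf 1_{\mathcal A_Q(C_0)}.\tag{9}$$

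*Step 2: randomness left in the posterior.* Choose smooth $\psi_0,\dots,\psi_d$ such that, on $[-\frac12,\frac12]^d$, we have $1/2\le\psi_0\le2$ and the Jacobian of $(\psi_1,\dots,\psi_d)$ has singular values at least $1/2$.

- For Matérn, take cutoffs of $1,x^{(1)},\dots,x^{(d)}$ supported in $[-\frac32,\frac32]^d$.
- For SE, take RKHS functions that are $C^1$-close to $1,x^{(1)},\dots,x^{(d)}$ on $\mathcal X$.

Fix $Q$ and put $\phi_i(x)=s\,\psi_i((x-x_Q)/h)$. Let $\mathcal H$ be generated by the algorithm's random seed and the observations up to the stopping time $\tau_Q$. Given $\mathcal H$, the functions are independent GPs. Their covariance $k_{\mathcal H}$ has squared RKHS norm

$$\|\phi\|^2_{\mathcal H}=\|\phi\|_k^2+\sigma^{-2}\sum_{t\le\tau_Q}\phi(x_t)^2,$$

where $\|\cdot\|_k$ is the prior RKHS norm.

For Matérn, $\|\cdot\|_k$ is equivalent to the Sobolev norm of order $\nu+d/2$, so $\|\phi_i\|_k^2\le Cs^2h^{-2\nu}\le C/L^2$. For SE, $\|\phi_i\|_k^2\le Cs^2$. In both cases the data term is at most $Cn_0s^2\le C/L$. Thus $\sum_i\|\phi_i\|_{\mathcal H}^2\le1$ for large $T$. By Cauchy–Schwarz, $k_{\mathcal H}-\sum_i\phi_i\otimes\phi_i$ is positive semidefinite.

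On an enlarged probability space we can therefore write

$$g_j=\bar g_j+\theta_j\phi_0\ \ (j\le a),\qquad f=\bar f+\sum_{i=1}^d\vartheta_i\phi_i.$$

Here $(\theta,\vartheta)$ is standard normal and independent of the σ-field $\mathcal G$ generated by $\mathcal H$, the barred functions and all remaining functions.

For a $\mathcal G$-measurable $x\in Q$, the first part of (7) has conditional probability at most $C(\epsilon/s)^a$. Given $\theta$ as well, the span in (7) is fixed and has codimension at least $q$. The gradient $\nabla f(x)$ is then Gaussian with covariance at least $(s/2h)^2I$. Hence

$$\mathbb P(x\text{ satisfies (7)}\mid\mathcal G)\le\pi_0:=C(\epsilon/s)^a\min\{1,\sqrt\epsilon\,h/s\}^q.\tag{10}$$

*Step 3: the violation budget.* Condition on $\mathcal G$. Assume $Q$ contains a query by time $\tau_Q$, since otherwise $Z_Q=0$. Then $V_Q$ is a continuous nonincreasing function of $\theta_1$. Let $\theta^*$ be the smallest value at which it is at most $V_0$.

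If $\theta_1<\theta^*$, then $Z_Q=0$. The event $\theta_1\in[\theta^*,\theta^*+\Delta]$ has probability at most $\Delta$. If $\theta_1>\theta^*+\Delta$, every query counted by $U_Q$ satisfies

$$\bar g_1(x_t)+\theta^*\phi_0(x_t)\le2\epsilon-s\Delta/2\le-s\Delta/4.$$

The queries in $Q$ up to time $\tau_Q$ for which the left side is at most $-s\Delta/4$ form a $\mathcal G$-measurable list. By the definition of $\theta^*$, its length is at most $N_0=4V_0/(s\Delta)$. So (10) gives

$$\mathbb E[Z_Q\mid\mathcal G]\le\Delta+N_0\pi_0(\epsilon/h)^p.\tag{11}$$

*Step 4: summing over cubes.* Let $\bar{\mathcal A}_Q\in\mathcal G$ be the event $\mathcal A_Q(L)$ with $\bar f,\bar g_j$ in place of $f,g_j$. Since $s\le h^2$, this replacement changes the defining quantities by at most $Ch\|(\theta,\vartheta)\|$. Therefore

$$\mathbb P(\bar{\mathcal A}_Q)\,\mathbb P(\|(\theta,\vartheta)\|\le1)\le\mathbb P(\mathcal A_Q(L+C)),\qquad\mathbb P(\mathcal A_Q(C_0)\setminus\bar{\mathcal A}_Q)\le e^{-L^2/C}.$$

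Combining these bounds with (8) and (11), and summing over the $h^{-d}$ cubes, gives

$$\mathbb E\Sigma\le CL^d\big(\Delta+N_0h^{-p}\epsilon^p\pi_0\big)+h^{-d}e^{-L^2/C}.$$

Here $N_0h^{-p}=4L^{d+5+C_1}T^{v+\kappa}$. Since $h/s\le CLT^{\kappa'}$, $\rho\ge\rho_1(v)$ and $p+a\ge1$,

$$T^{v+\kappa}\epsilon^p\pi_0\le CL^d\min\big\{T^{v+\kappa+a\kappa}\epsilon^{p+a},\ T^{v+\kappa+a\kappa+q\kappa'}\epsilon^{p+a+q/2}\big\}\le CL^{d-C_3}.$$

Taking $C_3=3d+8+C_1$ gives $\mathbb E\Sigma\le CL^{-3}$. Markov's inequality and (9) prove the claim with $C_2=C_3+1$.

Finally, let $v=1-\kappa$ and drop the condition on $\mathcal V_T$. Delete the indicator from the definition of $Z_Q$, so that (9) holds without that condition. By (10), inequality (11) holds with $N_0=n_0$. Since $n_0h^{-p}\le2LT=2LT^{v+\kappa}$, Step 4 applies unchanged. □
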